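# Joint Depth and Resolution Limits of Convolutional Residual Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolutional residual networks are commonly read as finite difference schemes for partial differential equations. Thorpe and van Gennip found the variational limit of residual network training at fixed width, and asked whether such equations emerge when the number of neurons grows together with the depth. We compute this joint limit for their model, with the ReLU activation, convolutional weights and a fixed number of channels. If the connections are constrained to be monotone, the Γ-limit is the expected problem with a differential equation constraint. If they are unconstrained, no equation survives, and the limiting regulariser charges a predictor only for its receptive field. Optimal networks then converge to the conditional expectation of the label given the input in a convex window. The window is the asymptotic shape of a branching random walk built from the stencils, and it is selected by an explicit finite-dimensional problem. For centred differences in one dimension, information travels 1.5088… times faster than the characteristics of the formal equation allow.

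**Keywords:** convolutional neural networks, deep layer limits, Gamma-convergence, partial differential equations, receptive fields, large deviations

## 1 Introduction

A residual network [13] changes its state by small increments, and so resembles a time discretisation of an ordinary differential equation [10, 12]. When the weights are convolutions, the increments are finite differences and the network resembles a scheme for a partial differential equation (PDE). This reading has guided the design of several architectures [18, 22, 23]. It is justified by Taylor expansion when the weights are fixed and the states are smooth. Training, however, chooses new weights at every resolution, and a Taylor expansion does not say which.

Thorpe and van Gennip [24] resolved the corresponding difficulty at fixed width. They proved that the training objective, with a discrete $H^1$ penalty across layers, Γ-converges to a problem constrained by an ordinary differential equation as the depth $n$ grows. In [24, Section 5] they propose to recover PDEs by sending the number of neurons $d$ to infinity as well, and they expect the limit to depend on the connections between layers.

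We carry out this limit for convolutional connections. A sign constraint that makes the network a monotone scheme does lead to a PDE. Our main result concerns the usual situation, in which the weights are free. The limit then exists and is explicit, but it is of a different kind. Any computation on information that has reached a pixel becomes free, and only the transport of information is penalised. The connections determine a family of convex windows, and training returns the Bayes predictor on the window that best balances risk against cost.

Other limit theorems for trained residual networks address different regimes. Owhadi [21] studies minimisers, and Marion, Wu, Sander and Biau [19] study gradient flow, with a state space of fixed dimension. Chizat [7] and Chaintron, Chizat and Maass [6] take joint limits in depth and width for fully connected networks, over finitely many gradient steps from a random initialisation. Esteve, Geshkovski, Pighin and Zuazua [11] study continuous space-time networks directly. The behaviour of convolutional layers under grid refinement is examined in [1, 17]. Conditional expectations on a window appear in the account of convolutional diffusion models by Kamb and Ganguli [15], where locality is imposed. Here locality, and the shape and size of the window, are derived from the penalty. We know of no earlier computation of the variational limit of convolutional residual networks in depth and resolution.

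Several ideas in the proofs come from elsewhere. The lower bound is an estimate of Lieb–Robinson type [16]. The windows are the shapes found by Biggins [4] and Weinberger [26] for spreading populations, and we reach their boundaries by Cramér's exponential tilting. Grid-scale waves are familiar in numerical analysis [25]. Computing at small amplitude and amplifying afterwards is a device used by Jacot [14] and Boix-Adsera [5], and separating superposed symbols by generic amplitudes is related to [20]. The main new step is to show that a single shared filter can carry any finite number of messages simultaneously, each at the speed allowed by the lower bound.

The rest of this section defines the network and the two candidate limits. Section 2 states the results, Section 3 collects preliminaries, Section 4 contains the proofs and Section 5 discusses what remains open.

### 1.1 The Finite Network

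Let $\mathbb T^m=\mathbb R^m/\mathbb Z^m$, let $h=1/N$, and let $\Lambda_h=h\mathbb Z^m/\mathbb Z^m$ be the set of pixels. The state of layer $i$ is a function $X_i:\Lambda_h\to\mathbb R^p$. Here $p$ is the number of channels, so there are $d=pN^m$ neurons per layer.

A *stencil* is a nonzero, finitely supported function $D:\mathbb Z^m\to\mathbb R$. It acts by $(DX)(x)=\sum_sD(s)X(x+hs)$. We fix stencils $D_1,\dots,D_J$ and consider

$$
X_{i+1}=X_i+\frac1n\sigma(K_iX_i+b_i),\qquad K_i=B_i+\frac1h\sum_{j=1}^JA_{j,i}D_j,\qquad 0\le i<n. \tag{1}
$$

The activation $\sigma(t)=\max\{t,0\}$ acts componentwise, and $A_{j,i},B_i\in\mathbb R^{p\times p}$. As in [24], each neuron has its own bias, so $b_i:\Lambda_h\to\mathbb R^p$. Shared biases are considered in Proposition 2.5. Three families of stencils serve as examples.

- **(P)** Plain filters: $\delta_s$ for $s\in\{-1,0,1\}^m$. Then $K_i$ is an arbitrary $3\times\dots\times3$ convolution, and the factor $1/h$ amounts to a regularisation weight of order $h^2$ on its entries.
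- **(U)** One-sided differences: $\delta_{\pm e_l}-\delta_0$ for $1\le l\le m$.
- **(C)** Centred differences: $\frac12(\delta_{e_l}-\delta_{-e_l})$ for $1\le l\le m$.

Inputs belong to $\mathcal U=\{u\in C(\mathbb T^m):|u|\le1\}$, and $X_0(x)=(u(x),0,\dots,0)$. For parameters $\theta=(A,B,b,W,c)$, with $W\in\mathbb R^{1\times p}$ and $c\in\mathbb R$, the *predictor* is

$$
F_\theta(u,x)=WX_n(h\lfloor x/h\rfloor)+c,\qquad x\in\mathbb T^m .
$$

The data are given by a probability measure $\mu$ on pairs $(u,y)\in\mathcal U\times L^2(\mathbb T^m)$ with $\int\|y\|_{L^2}^2\,d\mu<\infty$. It may be an empirical measure or a population law. We write $\mu_1$ for its first marginal and set

$$
\mathcal H=L^2(\mathcal U\times\mathbb T^m,\mu_1\otimes dx),\qquad E(F)=\int\|F(u,\cdot)-y\|_{L^2}^2\,d\mu .
$$

If $\bar y\in\mathcal H$ is the conditional mean of $y$ given $u$, then $E(F)=E(\bar y)+\|F-\bar y\|_{\mathcal H}^2$.

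### 1.2 Regularisation

For a sequence $Z=(Z_i)_{i=0}^{n-1}$ in a normed space, the regulariser of [24] is

$$
R_n(Z)=n\sum_{i=1}^{n-1}\|Z_i-Z_{i-1}\|^2+\tau\|Z_0\|^2 .
$$

We fix an integer $k_0>m/2$. The norm of a bias $b_i$ is the least $H^{k_0}(\mathbb T^m)$ norm of a function that agrees with it on $\Lambda_h$. Taking $k_0$ large penalises spatially rough biases heavily. With $\alpha,\tau>0$, the objective is

$$
\mathcal E_n(\theta)=E(F_\theta)+\alpha\Big(\sum_jR_n(A_j)+R_n(B)+R_n(b)+|W|^2+c^2\Big). \tag{2}
$$

The mean strength of each connection will be important. We record it in the vector $a(\theta)\in[0,\infty)^J$ given by

$$
a_j(\theta)=\frac1n\sum_i\|A_{j,i}\| .
$$

### 1.3 The Formal Differential Equation Limit

Suppose that every stencil sums to zero, as in (U) and (C), and put $\bar s_j=\sum_ssD_j(s)$. Taylor expansion of (1) gives

$$
\partial_tU=\sigma\Big(\sum_jA_j(t)(\bar s_j\cdot\nabla)U+B(t)U+b(t,x)\Big),\qquad U(0)=(u,0,\dots,0). \tag{3}
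$$

Define $\mathcal E_{\rm PDE}$ by (2), with $WU(1)+c$ as the predictor and with

$$
R_\infty(Z)=\int_0^1\|\dot Z\|^2\,dt+\tau\|Z(0)\|^2
$$

in place of $R_n$. We give it the value $+\infty$ when (3) has no solution.

To compare discrete and continuum parameters, we replace each bias by its extension of least norm. We then interpolate linearly between the times $i/n$, and extend by a constant on the last interval. This turns $R_n$ into $R_\infty$ exactly. Convergence of parameters means uniform convergence of these interpolants.

### 1.4 The Receptive Field Limit

For $a\in[0,\infty)^J$ and $\lambda\in\mathbb R^m$ define

$$
\Phi_a(\lambda)=\sum_ja_j\sum_s|D_j(s)|e^{\lambda\cdot s},\qquad
\mathcal W_a=\{z\in\mathbb R^m:\ \lambda\cdot z\le\Phi_a(\lambda)\text{ for all }\lambda\}. \tag{4}
$$

We call $\mathcal W_a$ a *window*. It is the limiting shape of a branching random walk whose particles give birth at displacement $s$ with rate $\sum_ja_j|D_j(s)|$.

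For $r>0$, let $\mathcal H_{a,r}\subset\mathcal H$ be the closed subspace of functions measurable with respect to $x$ and the values $u(x+z)$ with $\operatorname{dist}(z,\mathcal W_a)<r$. Put $\mathcal H_a=\bigcap_{r>0}\mathcal H_{a,r}$. These are the predictors whose receptive field at $x$ lies in $x+\mathcal W_a$.

Let $\Pi_a$ be the orthogonal projection onto $\mathcal H_a$. Then $\Pi_a\bar y$ is the conditional expectation of $y(x)$ given $x$ and the germ of $u$ on $x+\mathcal W_a$. The second candidate limit is

$$
\mathcal E_\infty(F)=E(F)+\alpha c_\tau\inf\{|a|^2:F\in\mathcal H_a\},\qquad c_\tau=\frac{3\tau}{3+\tau}. \tag{5}
$$

## 2 Main Results

Let $\mathbb U_4\subset\mathbb C$ be the group of fourth roots of unity.

**Assumptions 2.1.**

1. The number of channels is fixed and $p\ge15$.
2. $N=N_n$ is a multiple of $4$, with $N/n\to0$ and $N/\log n\to\infty$.
3. The supports of the stencils together generate $\mathbb Z^m$ as a semigroup.
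4. There are a homomorphism $\gamma:\mathbb Z^m\to\mathbb U_4$ and numbers $\zeta_j\in\mathbb U_4$ such that $\zeta_j\gamma(s)D_j(s)=|D_j(s)|$ for all $j$ and $s$.
5. Matrices carry the operator norm. If $\gamma$ is real-valued, the Frobenius norm is also allowed.

Conditions 3 and 4 hold for (P), (U) and (C). Take $\gamma(s)=\omega^{s_1+\dots+s_m}$ and $\zeta_j=\bar\omega$, with $\omega=1$, $-1$ and $\sqrt{-1}$ respectively.

**Theorem 2.2.** *Let Assumptions 2.1 hold. For every data distribution $\mu$ and all $\alpha,\tau>0$, the objectives $\mathcal E_n$ Γ-converge to $\mathcal E_\infty$ in the following sense.*

1. *If $\sup_n\mathcal E_n(\theta^{(n)})<\infty$, then $\{F_{\theta^{(n)}}\}$ is weakly relatively compact in $\mathcal H$.*
2. *If $F_{\theta^{(n)}}\rightharpoonup F$, then $\liminf_n\mathcal E_n(\theta^{(n)})\ge\mathcal E_\infty(F)$.*
3. *For every $F\in\mathcal H$ there are $\theta^{(n)}$ with $F_{\theta^{(n)}}\to F$ strongly and $\mathcal E_n(\theta^{(n)})\to\mathcal E_\infty(F)$.*

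*Moreover, $\mathcal E_n$ has minimisers, and*

$$
\lim_{n\to\infty}\min\mathcal E_n=\min_{a\in[0,\infty)^J}\Big\{E(\Pi_a\bar y)+\alpha c_\tau|a|^2\Big\}. \tag{6}
$$

*If $\theta^{(n)}$ are minimisers, then $a(\theta^{(n)})$ is bounded. Along any subsequence on which it converges, the limit $a^*$ attains the minimum in (6), and $F_{\theta^{(n)}}\to\Pi_{a^*}\bar y$ strongly.*

The limit does not depend on $p$ or $k_0$, and it involves no measure of the smoothness or complexity of $F$. The theorem also rules out the formal limit.

**Corollary 2.3.** *Let Assumptions 2.1 hold.*

1. *Along any sequence of minimisers, $B$, $b$, $W$ and $c$ tend to zero. Suppose that the stencils sum to zero and $\Pi_0\bar y\ne0$. Then, whichever notion of solution is used for (3), every limit point $\theta$ of the minimisers satisfies $\mathcal E_{\rm PDE}(\theta)>\lim_n\min\mathcal E_n$.*
2. *Let $\Delta=\sum_l(\delta_{e_l}+\delta_{-e_l}-2\delta_0)$. Add a second order term $h^{-2}A_{0,i}\Delta$ to $K_i$, as in [22], and add $\alpha R_n(A_0)$ to the objective. Then the Γ-limit is $E$ itself, and optimal predictors converge strongly to $\bar y$ for every $\alpha>0$.*

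The condition $\Pi_0\bar y\neq0$ holds as soon as the conditional mean of $y(x)$ given $(x,u(x))$ is not identically zero.

**Example 2.4.** Take (C) with $m=1$. Then $\Phi_a(\lambda)=a\cosh\lambda$, so

$$
\mathcal W_a=[-a/\ell_*,\,a/\ell_*],\qquad \ell_*=\max_\lambda\frac{\lambda}{\cosh\lambda}=0.66274\ldots
$$

The number $\ell_*$ is the Laplace limit constant, and $1/\ell_*=1.5088\ldots$

Let $u=\sum_{l\ge1}\pm2^{-l}\phi_l$ with independent fair signs, where the $\phi_l$ enumerate the dyadic hat functions of height one. Let the label be the translate $y(x)=u(x+\ell)$, with $0<\ell<\frac12$. If $a/\ell_*<\ell$, then for almost every $x$ some hat function is nonzero at $x+\ell$ and vanishes near $x+\mathcal W_a$. Its sign is independent of the input there. Hence $\bar y\in\mathcal H_a$ exactly when $a\ge\ell_*\ell$, and

$$
\mathcal E_\infty(\bar y)=\alpha c_\tau\ell_*^2\ell^2\approx0.439\,\alpha c_\tau\ell^2 .
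$$

A transport equation with speed at most $\|A_1(t)\|$ needs $\int_0^1\|A_1\|\,dt\ge\ell$ to perform this translation, and so pays at least $\alpha c_\tau\ell^2$. Thus the network beats the transport equation on a pure transport task.

On generic finite training sets, the formal limit fails even when the biases are shared between pixels.

**Proposition 2.5.** *Let Assumptions 2.1 hold, let $N^m/n\to0$, and require every $b_i$ to be constant on $\Lambda_h$. Let $\mu$ be supported on $(u_1,y_1),\dots,(u_S,y_S)$. Suppose that the $SN^m$ numbers $u_l(x)$, $x\in\Lambda_h$, are at mutual distance at least $e^{-o(N)}$. Then $\min\mathcal E_n\to0$.*

Again $W$ and $c$ tend to zero along minimisers, although the labels are fitted in the limit. By the Borel–Cantelli lemma, the separation holds almost surely for trigonometric polynomials of a fixed positive degree with small, independent, uniformly distributed coefficients.

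Finally, a constraint on the connections restores the differential equation.

**Theorem 2.6.** *Take the stencils (U), any $p\ge1$, and $N\to\infty$ with $N/n\to0$. Restrict all $A_{j,i}$ and $A_j(t)$ to diagonal matrices with nonnegative entries. Then (3) has a unique viscosity solution, parameter sequences of bounded energy are relatively compact, and $\mathcal E_n$ Γ-converges to $\mathcal E_{\rm PDE}$. In particular the minima converge, and limit points of minimisers minimise $\mathcal E_{\rm PDE}$.*

## 3 Background Material

### 3.1 Notation

Superscripts on $X$ denote channels. Constants $C$ never depend on $n$, and $o(1)$ refers to $n\to\infty$. We write $|D_j|$ for the stencil $s\mapsto|D_j(s)|$.

Since $4$ divides $N$, we may regard $\gamma$ as the function $x\mapsto\gamma(x/h)$ on $\Lambda_h$. Assumption 2.1(4) then gives

$$
\zeta_jD_j(\gamma w)=\gamma\,|D_j|w\qquad\text{for all }w:\Lambda_h\to\mathbb R. \tag{7}
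$$

Thus every stencil acts on the envelope of the grid-scale wave $\gamma$ without cancellation.

### 3.2 Windows

We use three properties of the sets (4).

**(W1)** The set $\mathcal W_a$ is compact and convex and contains $0$. Also $\mathcal W_{ta}=t\mathcal W_a$ for $t>0$, and $\mathcal W_a+\mathcal W_{a'}\subset\mathcal W_{a+a'}$. These facts are immediate from the definition.

**(W2)** For each $r>0$ there are a finite set $\Sigma\subset\mathbb R^m$ and $\iota>0$ such that

$$
\max_{\lambda\in\Sigma}\big(\lambda\cdot z-\Phi_a(\lambda)\big)\ge\iota\qquad\text{whenever }\operatorname{dist}(z,\mathcal W_a)\ge r .
$$

Indeed, the vectors $\pm e_l$ suffice outside a large ball, and compactness deals with the remaining $z$.

**(W3)** Let all $a_j$ be positive. By Assumption 2.1(3), $\Phi_a(\lambda)\ge C^{-1}e^{|\lambda|/C}$, so $\mathcal W_a$ is a neighbourhood of $0$. If $0\ne z\in t\mathcal W_a$, then $\lambda\cdot z/\Phi_a(\lambda)$ attains a maximum $r\in(0,t]$ at some $\lambda\ne0$. At that point

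$$
z=rv,\qquad v=\nabla\Phi_a(\lambda),\qquad\lambda\cdot v=\Phi_a(\lambda). \tag{8}
$$

We also note a measurability fact. If $z(x)$ is Borel and $\operatorname{dist}(z(x),\mathcal W_a)<r$, then $u(x+z(x))$ belongs to $\mathcal H_{a,r}$. This follows by approximating $z$ with countably valued functions, because $u$ is continuous. In particular $\mathcal H_a=\mathcal H$ once $\mathcal W_a$ contains a unit cube, so $\mathcal E_\infty$ is finite everywhere.

### 3.3 The Optimal Depth Profile

By the triangle and Cauchy–Schwarz inequalities,

$$
\frac1n\sum_i\|Z_i\|\le\|Z_0\|+\sum_{i=1}^{n-1}\Big(1-\frac in\Big)\|Z_i-Z_{i-1}\|\le\Big(\frac1\tau+\frac13\Big)^{1/2}R_n(Z)^{1/2}.
$$

Consequently

$$
\sum_jR_n(A_j)\ge c_\tau|a(\theta)|^2. \tag{9}
$$

The positive function $\pi(t)=c_\tau(\tau^{-1}+t-t^2/2)$ has integral $1$ on $[0,1]$ and satisfies $R_\infty(\pi)=c_\tau$. We set

$$
t_i=\int_0^{i/n}\pi\,dt,\qquad\pi_i=n(t_{i+1}-t_i),\qquad\nu_i=\frac{\pi_i}{nh}.
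$$

We call $t_i$ the *clock* at layer $i$. We have $R_n((\pi_i)_i)\to c_\tau$ and $\max_i\nu_i\to0$.

### 3.4 Viscosity Solutions

This subsection is needed only for Theorem 2.6. Consider the scalar equation

$$
\partial_tV=\sigma(v(t)\cdot\nabla V+g(t,x))\qquad\text{on }[0,1]\times\mathbb T^m,
$$

with $v$ and $g$ continuous. We use two standard facts.

- By the comparison principle [8], continuous viscosity solutions with the same $v$ and initial value, and with sources $g$ and $g'$, satisfy $\|V(t)-V'(t)\|_\infty\le\int_0^t\|g-g'\|_\infty$.
- A continuous uniform limit of solutions of a monotone, consistent scheme is a viscosity solution [2, 9].

When the $A_j$ are diagonal, a viscosity solution of (3) is a continuous $U$ whose components solve the corresponding scalar equations with sources $(BU+b)^l$.

## 4 Proofs

Section 4.1 proves compactness and the liminf inequality. Section 4.2 studies a linear system whose sites can be switched on and off, and Section 4.3 uses it to construct recovery sequences. The remaining subsections deduce the stated results.

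### 4.1 Compactness and the Liminf Inequality

Bounded energy bounds $\|F_\theta-\bar y\|_{\mathcal H}$, which proves Theorem 2.2(1). Part (2) follows from (9), the weak lower semicontinuity of $E$, and the next lemma, after passing to a subsequence.

**Lemma 4.1.** *Suppose that $\sup_n\mathcal E_n(\theta^{(n)})<\infty$, $a(\theta^{(n)})\to a$ and $F_{\theta^{(n)}}\rightharpoonup F$. Then $F\in\mathcal H_a$.*

*Proof.* Run (1) from two initial states and let $\epsilon_i(x)=|X_i(x)-X_i'(x)|$. Since $\sigma$ is $1$-Lipschitz,

$$
\epsilon_{i+1}\le\Big(1+\frac{\|B_i\|}n\Big)\epsilon_i+\frac1{nh}\sum_j\|A_{j,i}\|\,|D_j|\epsilon_i .
$$

Hence $\epsilon_n(x)\le\sum_sg(s)\epsilon_0(x+hs)$, where $g\ge0$ is the convolution of these $n$ stencils. Multiplying their generating functions and using $1+t\le e^t$, we obtain

$$
\sum_sg(s)e^{\lambda\cdot s}\le C\exp\big(h^{-1}\Phi_{a(\theta^{(n)})}(\lambda)\big).
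$$

Fix $r>0$ and apply (W2) with $r/2$. This gives

$$
\sum_{\operatorname{dist}(hs,\mathcal W_a)\ge r/2}g(s)\le\sum_{\lambda\in\Sigma}e^{-(\Phi_a(\lambda)+\iota)/h}\sum_sg(s)e^{\lambda\cdot s}\le Ce^{-(\iota-o(1))/h}.
$$

Let $F_n'(u,x)$ be the output at the pixel $x'=h\lfloor x/h\rfloor$ for a modified input. The input is kept at the pixels $x'+hs$ with $\operatorname{dist}(hs,\mathcal W_a)<r/2$, and set to zero at all others. For large $n$ we have $F_n'\in\mathcal H_{a,r}$.

Since $|u|\le1$ and $W$ is bounded, the last estimate shows that $F_n'-F_{\theta^{(n)}}\to0$ uniformly. Closed subspaces are weakly closed, so $F\in\mathcal H_{a,r}$. As $r$ was arbitrary, $F\in\mathcal H_a$. ∎

### 4.2 Transmission Through Gates

In this subsection all $a_j$ are positive, $L=\sum_ja_j|D_j|$ and $\Phi=\Phi_a$. Given *gates* $\chi_i:\Lambda_h\to\{0,1\}$, consider

$$
w_{i+1}=w_i+\nu_i\chi_iLw_i. \tag{10}
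$$

With all gates open, a signal reaches the edge of $\mathcal W_a$, but it becomes exponentially large behind its front. The next lemma reduces this exponent to an arbitrarily small one while keeping the speed. It treats finitely many routes at once, and the routes may cross.

**Lemma 4.2.** *There is $C_0=C_0(L,\tau)>0$ with the following property. Let $0<\rho\le\beta<\frac14$. Let $P_1,\dots,P_K\in\mathbb T^m$ be distinct, with*

$$
P_k=Q_k+z_k,\qquad0\ne z_k\in(1-2\beta)\mathcal W_a .
$$

*Let $x_k\in\Lambda_h$ tend to $P_k$. Fix $i_0$, and let $i_1$ be the first layer with $t_{i_1}\ge1-\beta$. For all large $n$ there are gates such that the nonnegative matrix $G$ of the map $w_{i_0}\mapsto w_{i_1}$ satisfies*

$$
\max_x\sum_{x'}G(x,x')\le e^{C_0\rho/h},\qquad G(x,x_k)\ge e^{-C_0\rho/h}\quad\text{if }\operatorname{dist}(x,Q_k)\le\rho. \tag{11}
$$

*Proof.* Apply (8) to $z_k$ to obtain $r_k\le1-2\beta$, $\lambda_k$ and $v_k$. Put $P_k(t)=P_k-tv_k$, so that $P_k(r_k)=Q_k$, and let $\bar v=\max_k|v_k|$. We will choose $0<\eta\le\delta\le\rho$ independently of $n$.

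The gates are opened in two phases. In the first phase, open the gate at $(i,x)$ if $t_i<r_k$ and $\operatorname{dist}(x,P_k(t_i))\le\eta$ for some $k$. In the second phase, when $1-2\beta\le t_i<1-2\beta+\rho$, open every gate. All other gates are closed.

*Upper bound.* It suffices to consider nonnegative $w$. Any layer multiplies $\|w\|_\infty$ by at most $e^{\nu_i\Phi(0)}$.

Divide the clock range $[0,1-2\beta)$ into intervals of length $\delta$, the last possibly shorter. Call an interval *crowded* if, at its left endpoint, two of the points $P_k(t)$ are within $(2\bar v+3)\delta$ of each other. The $P_k$ are distinct, so two routes meet at only finitely many times in $[0,1]$. The total length of the crowded intervals therefore tends to zero with $\delta$. Fix $\delta$ so that this length is at most $\rho$ and $(\bar v+2)\delta<\frac12$.

Consider an interval that is not crowded. The gates opened for route $k$ lie in a ball of radius $(\bar v+1)\delta$, and these balls are at mutual distance at least $\delta$. Enlarge the $k$th ball by $\delta/2$ and, in Euclidean coordinates on it, define

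$$
\psi_i(x)=\exp\Big(h^{-1}\sigma\big(\lambda_k\cdot(x-P_k(t_i))+2|\lambda_k|\eta\big)\Big)\ge1 .
$$

This function is nondecreasing in $i$, because $\lambda_k\cdot v_k=\Phi(\lambda_k)>0$. For small $h$, the argument of $\sigma$ is positive at every open gate and at its stencil neighbours. At an open gate we therefore have

$$
\psi_i+\nu_iL\psi_i=(1+\nu_i\Phi(\lambda_k))\psi_i\le\psi_{i+1}\le e^{4|\lambda_k|\eta/h}.
$$

Let $M$ be the value of $\|w\|_\infty$ at the start of the interval. By induction, $w_i\le M\psi_i$ on the enlarged ball. Values change only at open gates, so the interval multiplies $\|w\|_\infty$ by at most $\exp(4\eta\max_k|\lambda_k|/h)$.

Choose $\eta$ with $4\eta(1+\delta^{-1})\max_k|\lambda_k|\le\rho$. Multiplying the bounds for both kinds of interval and for the second phase gives

$$
\|w_{i_1}\|_\infty\le e^{(2\Phi(0)+2)\rho/h}\|w_{i_0}\|_\infty
$$

for large $n$.

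*Lower bound.* The entry $G(x,x')$ is a sum of weights of paths from $x'$ to $x$. At layer $i$ a path either rests, with weight $1$, or moves by $-hs$ onto an open gate, with weight $\nu_iL(s)$. We count $s=0$ as a move if $L(0)>0$.

Fix $k$ and start a random walk at $x_k$ at layer $i_0$. At layer $i$ it rests, or moves by $-hs$, with respective probabilities

$$
\frac1{1+\nu_i\Phi(\lambda_k)},\qquad\frac{\nu_iL(s)e^{\lambda_k\cdot s}}{1+\nu_i\Phi(\lambda_k)} .
$$

The increments are independent, with means $-(1+o(1))(t_{i+1}-t_i)v_k$, and their variances sum to $O(h)$. By Kolmogorov's inequality, with probability at least $\frac12$ the walk stays within $\eta/2$ of $P_k(t_i)$ until the clock first reaches $r_k$.

Such a path moves only onto open gates, ends within $\eta$ of $Q_k$, and satisfies $|h\sum s-z_k|\le\eta$. The ratio of its weight to its probability is

$$
e^{-\lambda_k\cdot\sum s}\prod_i\big(1+\nu_i\Phi(\lambda_k)\big)\ge\exp\Big(\frac{r_k\Phi(\lambda_k)-\lambda_k\cdot z_k-|\lambda_k|\eta-o(1)}h\Big).
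$$

The first two terms in the numerator cancel by (8). These paths therefore have total weight at least $e^{-\rho/h}$. We let them rest until the second phase.

It remains to join an endpoint $x'$ to a pixel $x$ at distance at most $2\rho$. By Assumption 2.1(3), this can be done in $l\le C\rho/h$ moves, so $L^l(x,x')\ge C^{-l}$. The second phase has $I\ge\rho n/C$ layers, each with $\nu_i\ge1/(Cnh)$, and $I\ge l$ for large $n$. If $l\ge1$, the coefficient of $L^l$ in $\prod_i(\mathrm{Id}+\nu_iL)$ is at least

$$
\binom Il(\min_i\nu_i)^l\ge\Big(\frac{I\min_i\nu_i}{l}\Big)^l\ge C^{-l}.
$$

For $l=0$ the coefficient is $1$. The second phase thus contributes a factor of at least $e^{-C\rho/h}$, where $C$ depends only on $L$ and $\tau$. ∎

### 4.3 Recovery Sequences

We first record how the network evaluates a step function.

**Lemma 4.3.** *Let $0<\Delta_0\le1$. Let $T_1,\dots,T_M\subset[-1,1]$ be nonempty compact sets with $\min T_{l+1}-\max T_l\ge\Delta_0$. Let $f$ be constant on each $T_l$, with $|f|\le\Delta_0/2$. Then $f$ has an extension of the form*

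$$
\varphi(\omega)=\sum_{l=1}^M\big[\sigma(\omega-\vartheta_l)-\sigma(\omega-\vartheta_l')\big],
$$

*with $|\vartheta_l|,|\vartheta_l'|\le2$ and $\sup_{\mathbb R}|\varphi|\le\max|f|$.*

*Proof.* The $l$th summand passes monotonically from $0$ to $\vartheta_l'-\vartheta_l$ between its two thresholds, and is constant on either side. Place these thresholds in the gap immediately to the left of $T_l$, with their difference equal to the required change of value. ∎

Suppose that $\omega(x)$ is a sum of channels that stay unchanged during $M$ layers. In the $l$th of these layers, give two other channels the pre-activations $\kappa(\omega-\vartheta_l(x))$ and $\kappa(\omega-\vartheta_l'(x))$, where $\kappa>0$. This adds $(\kappa/n)\varphi_x(\omega(x))$ to their difference, and uses entries of size $O(\kappa)$ in $B_i$ and $b_i$. We call this operation a *look-up*. The function $\varphi_x$ may depend on the pixel, and unused summands are given equal thresholds.

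*Proof of Theorem 2.2(3).* Let $F\in\mathcal H_{a^0}$. By part (2), the continuity of $E$ and a diagonal argument, it is enough to prove the following. For all large $n$, $F$ can be approximated to any prescribed accuracy by networks whose regulariser exceeds $\alpha c_\tau|a^0|^2$ by an arbitrarily small amount.

Fix $\beta\in(0,\frac14)$ and put $a_j=(a^0_j+\beta)/(1-2\beta)$. By (W1) and (W3), $(1-2\beta)\mathcal W_a$ contains the open $r$-neighbourhood $O$ of $\mathcal W_{a^0}$ for some $r>0$. Let $L$, $\Phi$ and $C_0$ be as in Section 4.2.

*Step 1: reduction to finitely many messages.* Functions of the form

$$
f(x,u(x+z_1),\dots,u(x+z_l)),\qquad f\text{ continuous},\quad z_1,\dots,z_l\in O,
$$

are dense in $\mathcal H_{a^0,r}$. Approximate $F$ by one of them. Partition $\mathbb T^m$ into cubes $V$ of diameter at most $\rho$, and replace $x$ by the centre of its cube. Then perturb the finitely many sampling points so that they are distinct from one another and from the centres, and quantise the sampled values. By dominated convergence, each operation causes an arbitrarily small error.

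Thus, given $\varepsilon>0$, for every sufficiently small $\rho\le\beta$ there is a function

$$
\tilde F(u,x)=f_V\big((q(u(P_k)))_{k\in I_V}\big),\qquad x\in V, \tag{12}
$$

with $\|\tilde F-F\|_{\mathcal H}\le\varepsilon$ and the following properties.

- The sets $I_V$ partition $\{1,\dots,K\}$.
- If $Q_k$ denotes the centre of $V$ for $k\in I_V$, the points $P_k,Q_k$ satisfy the hypotheses of Lemma 4.2.
- The quantiser $q:[-1,1]\to\{1,\dots,M\}$ is nondecreasing, and its jumps avoid the atoms of the laws of the $u(P_k)$.

Choose $x_k\in4h\mathbb Z^m/\mathbb Z^m$ nearest to $P_k$, so that $\gamma(x_k)=1$. Take the gates and the matrix $G$ from Lemma 4.2 with $i_0=M+1$. Set

$$
\kappa=e^{-C_0\rho/h}.
$$

By Assumption 2.1(2), $\kappa$ tends to zero faster than any negative power of $nN$. From now on $n$ is large.

*Step 2: separating the messages.* We claim that there are $\xi_1,\dots,\xi_K\in[0,1]$ such that

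$$
\Big|\sum_kG(x,x_k)\xi_k(q_k-q_k')\Big|\ge\kappa^2 \tag{13}
$$

whenever $x\in V\cap\Lambda_h$ and the vectors $(q_k),(q'_k)\in\{1,\dots,M\}^K$ differ at an index in $I_V$.

Choose the $\xi_k$ independently and uniformly. If the vectors differ at $k\in I_V$, the coefficient of $\xi_k$ has modulus at least $\kappa$, by (11). Conditioning on the other amplitudes shows that (13) fails with probability at most $2\kappa$. There are $O(N^m)$ conditions, so a union bound proves the claim.

We now build the network. All weights and biases not specified below are zero. A channel with zero pre-activation keeps its value.

*Step 3: encoding.* In the first $M$ layers, perform a look-up from channel 1 into channels 2 and 3. At $x_k$, use the function $\kappa\xi_kq$ on the points at distance at least $M\kappa$ from the jumps of $q$. At other pixels use zero. Afterwards $X^2-X^3$ vanishes away from the $x_k$, and

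$$
(X^2-X^3)(x_k)=\frac{\kappa^2}n\,m_k,\qquad|m_k|\le M.
$$

For $\mu_1$-almost every $u$, we have $m_k=\xi_kq(u(P_k))$ for all $k$ once $n$ is large enough.

*Step 4: transmission.* Combine channels 4 and 5 into the complex channel $Y=X^4+\sqrt{-1}\,X^5$, on whose real and imaginary parts $\sigma$ acts. Put $\mathbf e=1+\sqrt{-1}$. If $\gamma$ is real-valued, use only $Y=X^4$ and put $\mathbf e=1$.

In every layer give $Y$ the pre-activation $\mathcal K_iY+b_i^Y$, where

$$
\mathcal K_i=\frac{\pi_i}h\sum_ja_j\zeta_jD_j,\qquad b_i^Y=-\mathcal K_iZ_i+(2\chi_i-1)\kappa\mathbf e,\qquad Z_i=\frac{\kappa\mathbf e}n\sum_{l<i}\chi_l .
$$

For $i_0\le i<i_1$ the $\chi_i$ are the gates already chosen. In layer $i_0-1$ we take $\chi_i\equiv1$ and add $\kappa(X^2-X^3)$ to the pre-activation. In all other layers $\chi_i\equiv0$. The biases do not depend on $u$, and they are $O(\kappa/h)$.

At layer $i_0$ we have $Y=Z_{i_0}+\gamma w_{i_0}$, where $w_{i_0}(x_k)=\kappa^3n^{-2}m_k$ and $w_{i_0}=0$ elsewhere. Let $w_i$ solve (10) from this value. By (11),

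$$
|w_i|\le M\kappa^2n^{-2},\qquad\text{and hence}\qquad\pi_ih^{-1}|Lw_i|\le\kappa .
$$

If $Y_i=Z_i+\gamma w_i$, then by (7) the pre-activation equals

$$
\gamma\pi_ih^{-1}Lw_i+(2\chi_i-1)\kappa\mathbf e .
$$

Its components are nonnegative where $\chi_i=1$ and nonpositive where $\chi_i=0$. It follows that $Y_{i+1}=Z_{i+1}+\gamma w_{i+1}$. By induction, the network reproduces (10) exactly for every input. From layer $i_1$ onwards,

$$
(X^4+X^5)(x)=\omega_0(x)\pm\frac{\kappa^3}{n^2}\sum_kG(x,x_k)m_k, \tag{14}
$$

where $\omega_0(x)=O(\kappa)$ and the sign do not depend on $u$.

*Step 5: decoding.* Let $i_2=i_1+M^K+1$, and define

$$
\rho'=\frac{10C_0\rho}{\beta\Phi(0)},\qquad\Omega=\prod_{i=i_2}^{n-1}\big(1+\rho'\nu_i\Phi(0)\big),\qquad\varsigma=\frac{n^2}{\kappa^3\Omega}.
$$

Since $h\log\Omega\to10C_0\rho$, we have $\Omega\ge\kappa^{-9}$, and so $\varsigma\le n^2\kappa^6$.

Fix $x\in V\cap\Lambda_h$. As $(m_k)=(\xi_kq_k)$ ranges over all symbol vectors $(q_k)$, the quantity (14) takes at most $M^K$ values, all in $[-1,1]$. By (13), vectors with different values of $f_V$ give numbers at least $\kappa^5n^{-2}$ apart. Moreover $\varsigma=o(\kappa^5n^{-2})$. Lemma 4.3 therefore applies to $\varsigma f_V$, regarded as a function of (14).

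Perform this look-up into channels 6 and 7, during the $M^K$ layers starting at $i_1$. The result is

$$
(X^6-X^7)(x)=\frac{\kappa\varsigma}n\,g_n(u,x).
$$

Here $|g_n|\le\max_V\max|f_V|$ for every input. For almost every $u$, $g_n(u,\cdot)=\tilde F(u,\cdot)$ on $\Lambda_h$ once $n$ is large. The piecewise constant extension of $g_n$ therefore converges to $\tilde F$ in $\mathcal H$.

*Step 6: amplification.* An *amplifier* consists of four channels $Y_\zeta$, $\zeta\in\mathbb U_4$. In every layer $Y_\zeta$ has the pre-activation

$$
\rho'\operatorname{Re}\Big(\bar\zeta\,\mathcal K_i\sum_{\zeta'\in\mathbb U_4}\zeta'Y_{\zeta'}\Big).
$$

Suppose that $Y_\zeta=w\,\mathbf 1_{\{\gamma=\zeta\}}$ for some $w\ge0$. The inner sum is then $\gamma w$. By (7), one layer preserves this form and replaces $w$ by $(\mathrm{Id}+\rho'\nu_iL)w$. Note also that $\sum_\zeta Y_\zeta=w$.

Use channels 8 to 15 for two amplifiers, labelled $+$ and $-$. They remain zero until layer $i_2-1$. In that layer add $\pm\kappa(X^6-X^7)$ to their pre-activations, and give $Y_\zeta$ the bias $-\kappa$ at the pixels where $\gamma\ne\zeta$. This loads the amplifiers with

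$$
w^\pm=(\kappa\Omega)^{-1}\sigma(\pm g_n).
$$

Let $W$ have entries $\pm\kappa$ on the two amplifiers, and let $c=0$. Then

$$
F_\theta(u,\cdot)=\mathcal P_ng_n(u,\cdot),\qquad\mathcal P_n=\prod_{i=i_2}^{n-1}\frac{\mathrm{Id}+\rho'\nu_iL}{1+\rho'\nu_i\Phi(0)} .
$$

The operator $\mathcal P_n$ is an average of translations whose mean length is at most $C\rho'$. It is a contraction on $\mathcal H$, and translations in $x$ act continuously on $\mathcal H$. Hence

$$
\limsup_n\|F_\theta-F\|_{\mathcal H}\le\varepsilon+\limsup_n\|\mathcal P_nF-F\|_{\mathcal H},
$$

and the last term tends to zero with $\rho$.

*Step 7: the cost.* We have $A_{j,i}=\pi_i\bar A_j$ for fixed matrices $\bar A_j$. The transmission block of $\bar A_j$ is multiplication by $a_j\zeta_j$, which has operator norm $a_j$. When $\gamma$ is real-valued this block is a single entry, so its Frobenius norm is also $a_j$. The amplifier blocks have norm $O(\rho')$. Therefore

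$$
\limsup_n\sum_jR_n(A_j)\le c_\tau|a|^2+O(\rho').
$$

All entries of $B_i$, $b_i$ and $W$ are $O(\kappa/h)$. Interpolating with disjoint bump functions gives $\|b_i\|\le Ch^{-k_0}\max_x|b_i(x)|$. The other terms of the regulariser are thus at most $Cn^2h^{-2k_0-2}\kappa^2$, which tends to zero.

Letting $\rho\to0$, and then $\varepsilon,\beta\to0$, completes the proof. ∎

### 4.4 Convergence of Minimisers

*End of the proof of Theorem 2.2.* The function $\mathcal E_n$ is continuous and coercive on a finite-dimensional space, so it has a minimiser $\theta^{(n)}$. By part (3), $\limsup_n\min\mathcal E_n\le\inf\mathcal E_\infty$. By (9), $a(\theta^{(n)})$ is bounded.

Every subsequence has a further subsequence along which $a(\theta^{(n)})\to a^*$ and $F_{\theta^{(n)}}\rightharpoonup F$. Lemma 4.1 gives $F\in\mathcal H_{a^*}$. Hence

$$
\inf\mathcal E_\infty\le E(\Pi_{a^*}\bar y)+\alpha c_\tau|a^*|^2\le E(F)+\alpha c_\tau|a^*|^2\le\liminf_n\mathcal E_n(\theta^{(n)})\le\inf\mathcal E_\infty .
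$$

Equality holds throughout. This proves (6), the optimality of $a^*$, and $F=\Pi_{a^*}\bar y$. It also forces $E(F_{\theta^{(n)}})\to E(F)$, which upgrades weak convergence to strong convergence. Finally, it forces

$$
R_n(B)+R_n(b)+|W|^2+c^2\to0. \tag{15}
$$

∎

*Proof of Corollary 2.3.* The first assertion follows from (15). A limit point $\theta$ has $W=0$ and $c=0$, so $\mathcal E_{\rm PDE}(\theta)\ge E(0)$. On the other hand, taking $a=0$ in (6) gives

$$
\lim_n\min\mathcal E_n\le E(0)-\|\Pi_0\bar y\|^2_{\mathcal H}<E(0).
$$

For part (2), compactness and the liminf inequality are immediate. The single stencil $\Delta$ satisfies Assumptions 2.1 with $\gamma(s)=(-1)^{s_1+\dots+s_m}$. Take a recovery sequence for this stencil, with coefficients $A_{1,i}$. The same network is obtained in the enlarged model by setting $A_{0,i}=hA_{1,i}$ and all first order coefficients to zero. Its regulariser tends to zero, so the Γ-limit is $E$. In particular minimisers satisfy $E(F_{\theta^{(n)}})\to E(\bar y)$, which is the asserted convergence. ∎

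### 4.5 Shared Biases

*Proof of Proposition 2.5.* Approximate each $y_l$ in $L^2$ by a continuous $\tilde y_l$. Fix $\rho>0$, take all $a_j=1$, and set $\kappa=e^{-\rho/h}$ and $\rho'=80\rho/\Phi(0)$.

Use the two amplifiers and the read-out of Step 6, with $\pi_i$ replaced by $\sigma(i/n-\frac12)$. The amplifiers are then idle in the first half of the network, and their total gain satisfies $\Omega\ge\kappa^{-9}$ for large $n$. For the input $u_l$, we wish to load their channels with

$$
(\kappa\Omega)^{-1}\sigma(\pm\tilde y_l(x))\mathbf 1_{\{\gamma(x)=\zeta\}}. \tag{16}
$$

The numbers $u_l(x)$ are at least $\kappa$ apart for large $n$. Each of the eight expressions (16) is therefore a function of the number $u_l(x)$ alone.

A look-up from channel 1, identical at all pixels, can set $X^2-X^3$ equal to $n/\kappa$ times this function, cancelling any previous content. Lemma 4.3 applies because the required values are $O(n^2\kappa^6)=o(\kappa)$. One further layer, with pre-activation $\kappa(X^2-X^3)$, loads the corresponding channel.

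The eight rounds use at most $8(SN^m+1)<n/2$ layers, and all biases are constant in space. As in Steps 6 and 7, the output is an average of translates of the sampled $\tilde y_l$, with mean length $O(\rho)$, and the regulariser is $O(\rho^2)+o(1)$. Let $n\to\infty$, then $\rho\to0$, and finally $\tilde y_l\to y_l$. ∎

### 4.6 Monotone Connections

*Proof of Theorem 2.6.* Uniqueness for (3) follows from Section 3.4 and Gronwall's inequality.

Suppose that admissible parameters $\theta^{(n)}$ converge to $\theta$. For large $n$ we have $\sum_j\|A_{j,i}\|\le nh$. For each channel $l$ and each fixed $g$, the map

$$
V\mapsto V+\frac1n\sigma\Big(h^{-1}\sum_j(A_{j,i})_{ll}D_jV+g\Big)
$$

then preserves order and commutes with the addition of constants. It is therefore nonexpansive in the supremum norm. It is also $n^{-1}$-Lipschitz in $g$. Consequently, two runs with the same $A$ and $B$ satisfy

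$$
\max_i\|X_i-X_i'\|_\infty\le C\big(\|X_0-X_0'\|_\infty+\max_i\|b_i-b_i'\|_\infty\big).
$$

Comparison with the zero solution bounds $X_i$ uniformly in $u$, $i$ and $n$. For fixed $u$, comparison with spatial translates gives a common modulus of continuity in $x$. For smooth $\phi$ we also have

$$
\|X_{i+1}-\phi\|_\infty\le(1+C/n)\|X_i-\phi\|_\infty+C(1+\|\phi\|_{C^1})/n.
$$

Iterating this, with $\phi$ a mollification of the state at a given layer, gives a common modulus of continuity in $i/n$.

By the Arzelà–Ascoli theorem, the states have uniformly convergent subsequences. Along them the sources $B_iX_i+b_i$ also converge uniformly. Each scalar scheme is monotone and consistent, so every limit solves (3). By uniqueness the whole sequence converges. Dominated convergence then gives $E(F_{\theta^{(n)}})\to E(WU(1)+c)$.

Bounded energy bounds the interpolated matrices in $H^1(0,1)$ and the biases in $H^1(0,1;H^{k_0})$. These spaces embed compactly in spaces of continuous functions, which gives compactness. The liminf inequality follows from the convergence of the loss and the weak lower semicontinuity of $R_\infty$.

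For a recovery sequence, sample the continuum parameters at the times $i/n$ and at the pixels. This preserves the constraint and does not increase the regulariser, by Jensen's inequality and the definition of the bias norm. The interpolants converge uniformly, because they are equicontinuous and agree with the original parameters on the grid. This also proves existence for (3). The statements about minimisers follow from Γ-convergence and compactness [3]. ∎

## 5 Discussion and Conclusions

The dependence on the connections anticipated in [24] takes two forms. A monotonicity constraint produces a differential equation. Without the constraint, the stencils enter only through the function $\Phi_a$, and training reduces to the choice of a receptive field. In that case the $H^1$ penalty still gives compactness of the weights, but the limiting weights no longer determine the limiting predictor.

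Our results concern global minimisers in exact arithmetic. The recovery sequences use exponentially small weights and biases, and we make no claim that gradient descent finds them. The lower bound is more general. Lemma 4.1 applies to every sequence of bounded energy, with any $1$-Lipschitz activation, any number of channels, and shared or unshared biases.

Two questions remain open. The first is the exact limit for shared biases and a general population law, where the network must obtain positional information from its input. The second is which constraints, between monotone and free connections, still lead to a differential equation.
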